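# Exact Coarse-Correlated Equilibria in Games with a Small Random Cooperative Component

Claude

*Autonomous unpublished manuscript*

## Abstract

In the worst case, finding an exact correlated or coarse-correlated equilibrium takes exponentially many pure-action payoff queries in the number of players. We show that a small shared random payoff removes this barrier. Take any game with $n$ players and $m$ actions each. Add to all payoffs the same sum of one-player and two-player terms, with independent coefficients uniform on a sufficiently fine grid in $[0,\sigma)$. With probability $1-\delta$, a dynamically weighted form of regret matching finds an exact coarse-correlated equilibrium of the perturbed game in expected time polynomial in $n$, $m$, $1/\sigma$, $1/\delta$ and the bit length. It finds an exact correlated equilibrium at an additional factor of $m^{O(m^2)}$. The perturbation has only $O(n^2m^2)$ coefficients, so the result applies to succinct games given by arbitrary circuits. Perturbing by pairwise games of matching pennies, at any stakes, leaves the exponential lower bound intact.

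## 1 Introduction

In a game with many players, expected payoffs are often too expensive to compute, and a solver must work with sampled joint actions. Regret minimization then finds an $\epsilon$-equilibrium at a cost polynomial in $1/\epsilon$ (Hart and Mas-Colell 2000; Goldberg and Roth 2016). Zhang, Lerer, and Brown (2022) observed much faster convergence in random games when the weight of each iterate is chosen greedily at runtime. Their speedup grows with the cooperative share of the game. They left open how to explain games between the cooperative and zero-sum extremes, and they suggested also adjusting the weights of earlier iterates.

No weighting rule reaches exact equilibria quickly in all games. Hart and Nisan (2018), strengthening Babichenko and Barman (2015), proved a $2^{\Omega(n)}$ query lower bound for randomized algorithms with two actions per player. The general polynomial-time methods for exact or high-precision equilibria evaluate payoffs at mixed policies (Papadimitriou and Roughgarden 2008; Jiang and Leyton-Brown 2015; Zhang et al. 2025; Anagnostides et al. 2026). For a game given by a circuit, that evaluation is #P-hard.

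We prove that an inverse-polynomial amount of random cooperation is enough for exact computation from pure-action queries. The base game is arbitrary. All players receive the same small bonus, a random sum of one-player and two-player terms with finely discretized uniform coefficients. With high probability, our algorithm finds an exact coarse-correlated equilibrium of the resulting game in expected polynomial time. For every fixed number of actions, it also finds an exact correlated equilibrium in expected polynomial time.

This is a smoothed analysis in the sense of Spielman and Teng (2004), with a guarantee of the form used by Beier and Vöcking (2006). Pairwise perturbations are known to help local search when the base game is itself a pairwise coordination game (Angel et al. 2017; Boodaghians, Kulkarni, and Mehta 2020). For general games, smoothing leaves Nash equilibria hard (Chen, Deng, and Teng 2009).

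The main difficulty is that there are $m^n$ joint actions but only $O(n^2m^2)$ random numbers. New queries soon bring no new randomness, and the base game has room to cancel what there is. For example, take $m=2$ and $L$-bit coefficients. The actions of most players can index every possible value of the pairwise coefficients among $\Theta(\sqrt{n/L})$ others. Whatever is drawn, those coefficients are then cancelled in some large subgame, and an adaptive algorithm might be steered there.

Our algorithm therefore re-solves the game among the indexing players, with a slight bias toward their current actions. Either this produces a useful iterate, or the current actions reappear. We show that, for a given behavior of the other players, only polynomially many joint actions can reappear in expectation. That is too few to cancel the perturbation. The counting step adapts the injection in Ta-Shma's (2015) proof of the isolation lemma (Mulmuley, Vazirani, and Vazirani 1987).

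## 2 Notation and Background

There are $n\ge2$ players, each with $m\ge2$ actions. Let $A$ be the set of joint actions, and let $A_J$ be the set of joint actions of a group $J$ of players. Player $i$ has payoff $u_i:A\to[0,1]$. A query at $a\in A$ returns all payoffs at $a$.

We identify action $b$ with the unit row vector $e_b$ and extend functions on $A$ multilinearly. A player's argument may thus be a policy or any other vector in $\mathbb R^m$. We write $R_+$ for the coordinatewise positive part of $R$.

### 2.1 Equilibria in Games

The external and internal regret vectors of $a$ are

$$r^E_{i,c}(a)=u_i(c,a_{-i})-u_i(a),\qquad r^I_{i,b,c}(a)=\mathbf 1[a_i=b]\,r^E_{i,c}(a)\quad(b\ne c).$$

A distribution $p$ on $A$ is an exact **coarse-correlated equilibrium** (CCE) if $\sum_ap(a)r^E(a)\le0$. It is an exact **correlated equilibrium** (CE) if $\sum_ap(a)r^I(a)\le0$. The notions coincide when $m=2$. We write $r$ for the regret vector in use and $d<nm^2$ for its dimension.

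### 2.2 Regret Minimization

A vector $y\in\mathbb R^d_+$ gives each player a **rate matrix** $Q_i$, meaning a matrix with nonnegative off-diagonal entries and zero row sums. For $b\ne c$, set $Q_i(b,c)=y_{i,b,c}$ in the CE case and $Q_i(b,c)=y_{i,c}$ in the CCE case. Define

$$\lambda_i(b)=-Q_i(b,b),\qquad f_i(a)=u_i(e_{a_i}Q_i,a_{-i}),\qquad f(a)=\sum_if_i(a)=\langle y,r(a)\rangle.$$

Then $|f_i(a)|\le\lambda_i(a_i)$ and $\|e_bQ_i\|_1=2\lambda_i(b)$. For $v\in A_J$, put $\lambda(v)=\sum_{j\in J}\lambda_j(v_j)$.

Let $x_i$ be a stationary policy, so that $x_iQ_i=0$. The **flux** of player $i$ is $\theta_i=\sum_bx_i(b)\lambda_i(b)$. The function $f_i$ has mean zero whenever player $i$ independently follows $x_i$ (Hart and Schmeidler 1989). Hence some $a$ satisfies $f(a)\le0$. We call such a joint action **useful** for $y$. Useful joint actions can be exponentially rare.

### 2.3 Cooperative Perturbations

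The base payoffs $u^0_i:A\to[0,1/2]$ are arbitrary multiples of $2^{-L}$. Let $\sigma\le1/(2n^2)$ be a power of two. The perturbed game is

$$u_i(a)=u_i^0(a)+\xi(a),\qquad \xi(a)=\sum_j\xi_j(a_j)+\sum_{j<j'}\xi_{jj'}(a_j,a_{j'}).\tag{1}$$

All coefficients $\xi_j(b)$ and $\xi_{jj'}(b,c)$ are independent and uniform on the multiples of $2^{-L}$ in $[0,\sigma)$. We also write $\xi_{j'j}(c,b)=\xi_{jj'}(b,c)$. The algorithm can query only $u$.

## 3 Greedy Weights Over All Iterates

Greedy weights chooses the newest weight to minimize the squared positive regret. We choose all weights again at each step, with a penalty for leaving a reference weight $\bar w_s$.

**Algorithm 1.** The input is an integer $\kappa\ge1$. Set $T=\kappa^2$, $\alpha=1/(2\kappa)$, $y_0=0$ and $M_0=I$. For $t=1,\dots,T$:

1. Obtain a regret vector $r_t$ with $\langle y_{t-1},r_t\rangle\le0$. If $r_t=0$, return it.
2. Choose a power of two $\bar w_t$ with $\alpha/4<\bar w_t^2\,r_t^\top M_{t-1}^{-1}r_t\le\alpha$. Set $M_t=M_{t-1}+\bar w_t^2r_tr_t^\top$.
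3. Set $y_t=(\sum_{s\le t}w_sr_s)_+$, where $w\in\mathbb R^t$ minimizes
$$\Big\|\Big(\sum_{s\le t}w_sr_s\Big)_+\Big\|_2^2+\sum_{s\le t}(w_s/\bar w_s-1)^2.$$

Finally, use linear programming to find a nonpositive convex combination of $r_1,\dots,r_T$.

**Lemma 1.** *Suppose the vectors supplied in step 1 lie in $[-1,1]^d$ and their entries are multiples of $2^{-L}$. For a suitable $\kappa=O(d^2(L+\log d))$, Algorithm 1 returns a nonpositive convex combination of at most $d+1$ of them. The bit lengths of the $y_t$, and the time spent outside step 1, are polynomial in $d$ and $L$.*

The proof combines ideas from the second-order perceptron (Cesa-Bianchi, Conconi, and Gentile 2005) and from rescaling methods (Dadush, Végh, and Zambelli 2020). The reduction to useful joint actions is due to Jiang and Leyton-Brown (2015), who find them by computing conditional expectations. Our task is to find them using pure-action queries. We need the following auxiliary routine.

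**Lemma 2.** *Consider any game whose payoffs are multiples of $2^{-L}$ in $[0,2]$, and let $\epsilon\in[2^{-L},1]$ be a power of two. A randomized algorithm that reads only regret vectors computes a **shortlist** of at most $nm^2$ joint actions in expected time $\mathrm{poly}(n,m,L)/\epsilon$. For every family of rate matrices, some $v$ in the shortlist satisfies $f(v)\le\epsilon\lambda(v)$.*

Both lemmas are proved in Appendix A.

## 4 Finding a Useful Iterate

Fix $\delta\in(0,1)$. Let $h=1$ in the CCE case and $h=m-1$ in the CE case, and put

$$K=160h^2,\qquad B=\frac{nm}{\sigma\delta}.$$

Let $\rho$ and $\gamma$ be the largest powers of two with $\rho\le B^{-8}$ and $\gamma\le\sigma/(4nm)$. Set $\epsilon=\rho^3$ and $\eta=\rho^7$. Let $S$ be the smallest power of two with $S\ge4n^3m/\eta^2$.

If $n\le K$, we read the whole game and solve its linear program. Otherwise we implement step 1 of Algorithm 1 by repeating the following attempt, with fresh randomness, until it succeeds.

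**Algorithm 2.** The input is $y\ge0$. Return any useful joint action examined below.

1. **Select the heavy players.** For each player, compute $x_i$, $\theta_i$ and a most likely action $z_i$ under $x_i$. Let $H$ consist of $K$ players of largest flux, and let $\theta$ be the least flux in $H$. If $\theta=0$, examine $(v,z_{-H})$ for all $v\in A_H$ and stop.

2. **Probe locally.** Draw $a^1,\dots,a^S\in A_{-H}$ independently from
$$\mu(a)\propto x_{-H}(a)\,(\theta+\lambda(a)).$$
For $J\supseteq H$, to *probe* $v\in A_J$ is to examine $(v,a^s_{-J})$ for all $s$. For a function $g$ on $A$, write
$$\hat g(v)=\frac1S\sum_{s=1}^S\frac{x_{-H}(a^s)}{\mu(a^s)}\,g(v,a^s_{-J}).$$
For every player $j$, probe every element of $A_{H\cup\{j\}}$.

3. **Classify.** Player $j$ is *tied* if two of the $m$ estimates $\hat u_j(b,x_{H\setminus j})$ differ by at most $2\rho$. A pair $(j,b)$ with $b\ne z_j$ is *loose* if $x_j(b)\ge\epsilon$, or if $j$ is untied and $\lambda_j(b)<\epsilon\theta$. Let $U$ consist of $H$, the tied players and the owners of loose pairs. Let $P$ be its complement.

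4. **Round.** Form $\tilde x_j$ by rounding $x_j(b)$ down to a multiple of $\epsilon$ for each $b\ne z_j$ and placing the remainder on $z_j$. In particular, $\tilde x_P=z_P$.

5. **Build a biased game on $P$.** Draw $S$ fresh samples from $\tilde x_U$. For $j\in P$ and $v\in A_P$, let $\bar u_j(v)$ be the average of $u_j(v,\cdot)$ over these samples. Let $\beta_j(b)$ be
$$\gamma\big(1+\bar u_j(b,z_{P\setminus j})-\bar u_j(z_P)\big)^2,$$
rounded down to a multiple of $2^{-L}$. Use Lemma 2, with bit length $L+\log_2S$, to compute a shortlist $\mathcal L$ for the payoffs $\bar u_j(v)+\beta_j(v_j)$. If $P$ is empty, $\mathcal L$ consists of the empty joint action.

6. **Probe the shortlist.** Probe $(v',v)$ for all $v'\in A_H$ and $v\in\mathcal L$.

**Theorem 1.** *Fix any base game as in Section 2.3, and suppose $L\ge25\log_2(nm/(\sigma\delta))$. Each of the following holds with probability at least $1-\delta$ over the perturbation (1).*

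1. *With external regrets, Algorithms 1 and 2 output an exact CCE of $u$ in expected time $\mathrm{poly}(n,m,L,1/\sigma,1/\delta)$.*
2. *With internal regrets, they output an exact CE of $u$ in expected time $m^{O(m^2)}\,\mathrm{poly}(n,L,1/\sigma,1/\delta)$.*

*Time counts bit operations and pure-action queries, and the expectation is over the algorithm's coins. The degrees of the polynomials are absolute constants. The output is supported on at most $nm^2$ joint actions.*

If the base game is given by a circuit, the perturbation adds only $O(n^2m^2L)$ bits to its description. The running time is then multiplied by a polynomial in the circuit size.

The proof is in Appendix B. It shows that a failed attempt with accurate samples has two consequences. The local probes force many near-equalities among the coefficients inside $U$. The final probes force $z_P\in\mathcal L$. The second event does not depend on the coefficients inside $U$, and on average it holds for few values of $z_P$. The union bound therefore avoids a factor of $m^{|P|}$.

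## 5 Cooperative vs Adversarial Perturbations

Let $m=2$, with actions $\pm1$. Up to terms that do not affect incentives, a pairwise perturbation splits into a shared function of the form (1) and a sum of matching pennies games. These are its potential and harmonic parts (Candogan et al. 2011). The harmonic part alone does not help.

**Proposition 2.** *Suppose an algorithm lists an exact CE of the perturbed game with probability at least $1/2$, for every two-action base game with $O(n)$-bit payoffs. In each case below, its expected number of queries plus support size is $2^{\Omega(n)}$ on some base game.*

1. *Player $i$'s payoff is perturbed by $\sum_j\zeta_{ij}a_ia_j$, where $\zeta$ is a random antisymmetric matrix with any fixed distribution.*
2. *The perturbation is (1) with $\sigma=2^{-Cn}$, for a sufficiently large integer constant $C$.*

*Proof.* Put $G(a)=\sum_i\big(u_i(-a_i,a_{-i})-u_i(a)\big)$. Hart and Nisan (2018, Section 5) show that finding $a$ with $G(a)\le0$, with probability at least $1/2$, takes $2^{\Omega(n)}$ expected queries. This holds for payoffs that are multiples of $2^{-L_0}$ with $L_0=O(n)$. Every exact CE has such an $a$ in its support.

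The first perturbation changes $G$ by $-2\sum_{i,j}\zeta_{ij}a_ia_j=0$. The second changes it by less than $n^2\sigma\le2^{-L_0}$, so positive values stay positive. In either case, we can solve their problem on the base game by drawing the perturbation ourselves, running the algorithm and checking its support. ∎

By the second case, the dependence on $1/\sigma$ in Theorem 1 cannot be made polylogarithmic.

## 6 Conclusions and Future Work

A random shared payoff of the form (1), of inverse-polynomial size, makes exact CCEs computable in polynomial time from pure-action queries with high probability. The same holds for exact CEs when the number of actions is fixed. Together with Proposition 2, this gives a rigorous form of the link between cooperation and fast convergence proposed by Zhang, Lerer, and Brown.

Our exponents are large, and the result concerns Algorithms 1 and 2. It gives no new rate for the original line search. We do not know whether the factor $m^{O(m^2)}$ is needed for CEs, or whether the one-player terms $\xi_j$ alone would suffice.

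## Appendix A: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Put $g_s=\bar w_sr_s$, $R_t=\sum_{s\le t}g_s$ and $F_t(y)=2\langle y,R_t\rangle-\|y\|_{M_t}^2$, where $\|y\|_M^2=y^\top My$. The first-order conditions in step 3 give

$$w_s=\bar w_s(1-\langle y_t,g_s\rangle),\qquad y_t=(y_t+R_t-M_ty_t)_+.$$

The second equation is the optimality condition for maximizing $F_t$ over $y\ge0$. It implies $F_t(y_t)=\|y_t\|_{M_t}^2$ and $F_t(y)\le F_t(y_t)-\|y-y_t\|_{M_t}^2$ for $y\ge0$. Since $\langle y_{t-1},g_t\rangle\le0$, every $y\ge0$ satisfies

$$F_t(y)\le F_{t-1}(y_{t-1})-\|y-y_{t-1}\|^2_{M_{t-1}}+2\langle y-y_{t-1},g_t\rangle\le F_{t-1}(y_{t-1})+\alpha.$$

Thus $\|y_T\|_{M_T}^2\le T\alpha=\kappa/2$. As $g_s^\top M_T^{-1}g_s\le\alpha$, we get $|\langle y_T,g_s\rangle|\le1/2$. The final weights therefore satisfy $w_s\ge\bar w_s/2$.

Let $W=\sum_s\bar w_s$. We have $\det M_T\ge(1+\alpha/4)^T\ge e^{\kappa/10}$ and $\operatorname{tr}M_T\le d(1+W^2)$. Hence $1+W^2\ge e^{\kappa/(10d)}$. Every coordinate of $\sum_sw_sr_s/\sum_sw_s$ is at most

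$$\frac{2\|y_T\|_2}{W}\le\sqrt{\frac{2\kappa}{e^{\kappa/(10d)}-1}}.$$

For suitable $\kappa=O(d^2(L+\log d))$, this is less than $\tau_*=2^{-L(d+1)}/(d+1)!$.

Now minimize $\tau\ge0$ subject to $\sum_sp_sr_s\le\tau\mathbf 1$, over probability vectors $p$. With slack variables this program has $d+1$ equations. By Cramer's rule, a basic optimal solution has $\tau=0$ or $\tau\ge\tau_*$. So $\tau=0$, and at most $d+1$ of the $p_s$ are nonzero.

Finally, $I\preceq M_t\preceq(1+\alpha)^tI$ gives $\sqrt{\alpha/(4d)}\le\bar w_t\le2^Le^{\kappa/4}$. All data therefore have polynomial bit length. Maximizing $F_t$ is a convex quadratic program, which can be solved exactly in polynomial time (Kozlov, Tarasov, and Khachiyan 1980). ∎

**Proof of Lemma 2.** Run Algorithm 1, with bit length $L+2$, on the vectors with entries $(r^I_{i,b,c}(a)-\epsilon\mathbf 1[a_i=b])/4$. Step 1 now asks for $a$ with $f(a)\le\epsilon\lambda(a)$.

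If all fluxes vanish, any $a$ in the support of $x$ works. Otherwise, sample $a$ with probability proportional to $x(a)\lambda(a)$. This is an explicit mixture of at most $n$ product distributions. Under it, $f/\lambda$ has mean zero and is at least $-2$. By Markov's inequality, each sample works with probability at least $\epsilon/3$.

The resulting distribution $p$ satisfies $\sum_ap(a)(f(a)-\epsilon\lambda(a))\le0$ for every family of rate matrices. Its support is the shortlist. ∎

## Appendix B: Proof of Theorem 1

If $\theta=0$, then $\lambda_j(z_j)=0$ for all $j\notin H$. The mean of $f(\cdot,z_{-H})$ under $x_H$ is then zero, so step 1 of Algorithm 2 succeeds. Assume from now on that $\theta>0$.

We repeatedly use $B\ge2n^3m\ge32$, $\rho\le B^{-8}$, $\gamma\ge1/(8B)$ and $2^{-L}\le\epsilon$. Replacing any of the policies $x_j$ by $\tilde x_j$ changes an expected payoff by at most $nm\epsilon$ in total.

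### B.1 Accuracy of the Samples

Call an attempt **accurate** if, for all $J\supseteq H$, $v\in A_J$ and players $i$,

$$|\hat u_i(v)-u_i(v,x_{-J})|\le\eta,\qquad\Big|\sum_{j\notin J}\hat f_j(v)\Big|\le\eta\theta,\tag{2}$$

and if $|\bar u_j(v)-u_j(v,\tilde x_U)|\le\eta$ for all $j\in P$ and $v\in A_P$.

The normalizing constant of $\mu$ is $\theta+\sum_{j\notin H}\theta_j\le n\theta$. So the summands of the two estimates in (2) are bounded in absolute value by $n$ and $n\theta$, respectively. Their means are $u_i(v,x_{-J})$ and zero. By Hoeffding's inequality, (2) fails with probability at most

$$2(n+1)(m+1)^n\exp(-S\eta^2/(2n^2))\le1/8.$$

The same bound covers the second sample. For every game and every $y$, an attempt is therefore accurate with probability at least $3/4$.

Suppose an accurate attempt fails. Every probed $v\in A_J$ then has $\hat f(v)>0$. Let $\pi$ be any product distribution supported on probed elements of $A_J$. Averaging over $\pi$ and using (2) gives

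$$\sum_{j\in J}\hat u_j(\pi_jQ_j,\pi_{J\setminus j})\ge-\eta\theta.\tag{3}$$

A player with $\pi_j=x_j$ contributes exactly zero to (3), however large that player's rates are.

### B.2 What a Failure Implies

A **pattern** $\Pi$ consists of the following data.

- A set $\mathcal T$ of $\ell\ge K$ players, and a set $\mathcal I$ of $k$ player-action pairs. Let $U$ consist of $\mathcal T$ and the owners of these pairs, and let $P$ be its complement.
- Actions $z_j$ for $j\in U$, with $b\ne z_j$ whenever $(j,b)\in\mathcal I$.
- Policies $\tilde x_j$ for $j\in U$, whose probabilities are multiples of $\epsilon$.

In the CCE case, we require $\tilde x_j$ to be supported on $\{z_j\}\cup\{b:(j,b)\in\mathcal I\}$. In the CE case, each player owns at most one pair, and $\tilde x_j=e_{z_j}$ if $j$ owns none. In both cases, the number of patterns with given $\ell$ and $k$ is at most

$$(nm)^\ell(nm^2)^k(2/\epsilon)^{hk}\le B^\ell\rho^{-4hk}.\tag{4}$$

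Fix a pattern and $z_P\in A_P$, and put $\tilde x=(\tilde x_U,z_P)$. Given rate matrices, write $\psi_{j,b}=e_b-e_{z_j}$ and $q_{j,b}=\psi_{j,b}Q_j$. For distinct players $i,j$, define

$$\Gamma(i,c;j,b)=u_i(q_{i,c},\psi_{j,b},\tilde x_{-ij})+u_j(\psi_{i,c},q_{j,b},\tilde x_{-ij}).$$

The first two arguments of each payoff belong to players $i$ and $j$. We call $(\Pi,z_P)$ **degenerate** if both conditions below hold.

**(D1)** Each $i\in\mathcal T$ has two actions whose payoffs against $\tilde x_{-i}$ differ by at most $4\rho$.

**(D2)** There exist a set $H'\subseteq\mathcal T$ of $K/2$ players owning at most half of $\mathcal I$, actions $b_i\ne z_i$ for $i\in H'$, and rate matrices of the type in use, such that every $q_{i,b_i}\ne0$ and

$$|\Gamma(i,b_i;j,b)|\le B^2\epsilon\max(\|q_{i,b_i}\|_\infty,\|q_{j,b}\|_\infty)\tag{5}$$

for all $i\in H'$ and all $(j,b)\in\mathcal I$ with $j\notin H'$.

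Let $\omega$ denote the random bits of step 5. That step depends only on $(U,\tilde x_U,z_P)$, the game and $\omega$. It is thus defined for every $(\Pi,z_P)$. We call $(\Pi,z_P)$ **confirmed** if its shortlist contains $z_P$. Neither definition refers to the input $y$.

**Lemma 3.** *If an accurate attempt fails, then some $(\Pi,z_P)$ is both degenerate and confirmed.*

*Proof.* Let $\mathcal T$ be the set of tied players. In the CCE case, let $\mathcal I$ contain all loose pairs. In the CE case, keep one loose pair from each player that has any.

*Untied players.* Put $V_j(b)=1+u_j(b,x_{-j})-u_j(z_j,x_{-j})\in[0,2]$. Apply (3) with $J=H\cup\{j\}$, $\pi_j=e_b$ and all other policies stationary. With (2), this gives

$$(Q_jV_j)(b)\ge-\eta\theta-2\eta\lambda_j(b).$$

If $j$ is untied, the values of $V_j$ are pairwise at least $\rho$ apart. Therefore

$$
\begin{aligned}
(Q_jV_j^2)(b)&=\sum_cQ_j(b,c)(V_j(c)-V_j(b))^2+2V_j(b)(Q_jV_j)(b)\\
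&\ge\tfrac12\rho^2\lambda_j(b)-4\eta\theta.
\end{aligned}\tag{6}
$$

The left side has mean zero under $x_j$. Since $x_j(z_j)\ge1/m$, every untied player satisfies

$$\theta_j\le8\rho^5\theta<\theta,\qquad\lambda_j(z_j)\le m\theta_j\le\epsilon\theta.\tag{7}$$

In particular $H\subseteq\mathcal T$, so the attempt defines a pattern with the same $U$ and $P$. Condition (D1) holds because $2\rho+2\eta+2nm\epsilon\le4\rho$.

*Condition (D2).* Split $H$ into two halves, and let $H'$ be one that owns at most half of $\mathcal I$. Fix $i\in H'$. The identities $\sum_bx_i(b)q_{i,b}=-e_{z_i}Q_i$ and $e_bQ_i=q_{i,b}+e_{z_i}Q_i$ give

$$2\theta_i=\sum_bx_i(b)\|e_bQ_i\|_1\le2\sum_bx_i(b)\|q_{i,b}\|_1.$$

We can therefore choose $b_i\ne z_i$ such that $\tau_0=x_i(b_i)$ and $q=q_{i,b_i}$ satisfy $\tau_0\|q\|_1\ge\theta/m$.

Take $(j,b)\in\mathcal I$ with $j\notin H'$, and write $q'=q_{j,b}$. Apply (3) with $J=H\cup\{j\}$,

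$$\pi_i=x_i+\tau\psi_{i,b_i},\qquad\pi_j=x_j+\tau'\psi_{j,b},$$

and all other policies stationary. These are valid policies for $|\tau|\le\tau_0$ and $-x_j(b)\le\tau'\le1/m$. We obtain

$$\tau F+\tau'F'+\tau\tau'\hat\Gamma\ge-\eta\theta.\tag{8}$$

Here $F=\hat u_i(q,x_{J\setminus i})$ and $F'=\hat u_j(q',x_{J\setminus j})$. The coefficient $\hat\Gamma$ is $\Gamma(i,b_i;j,b)$ with $\hat u$ and $x$ in place of $u$ and $\tilde x$.

Suppose first that $x_j(b)\ge\epsilon$. Add (8) at $(\tau,\tau')$ and $(-\tau,-\tau')$, with $\tau=\tau_0$ and $\tau'=\pm\epsilon$. This gives

$$|\hat\Gamma|\le\eta\theta/(\tau_0\epsilon)\le m\epsilon\|q\|_1.$$

Otherwise, $j$ is untied and $\lambda_j(b)<\epsilon\theta$. By (7), $\|q'\|_1\le4\epsilon\theta$, so $|F'|\le8\epsilon\theta$. Taking $\tau'=0$ in (8) gives $\tau_0|F|\le\eta\theta$. Taking $\tau'=1/m$ and $\tau=\pm\tau_0$ then gives

$$|\hat\Gamma|\le(2m\eta+8\epsilon)\theta/\tau_0\le10m\epsilon\|q\|_1.$$

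In both cases $|\Gamma-\hat\Gamma|\le2(\eta+nm\epsilon)(\|q\|_1+\|q'\|_1)$. Thus $|\Gamma|\le16nm^2\epsilon\max(\|q\|_\infty,\|q'\|_\infty)$, which implies (5).

*Confirmation.* Assume $P\ne\emptyset$, and put $\Delta=2nm\epsilon$. Accuracy and the rounding bounds give, for $j\in P$ and $v\in A_P$,

$$|\hat u_j(x_H,v)-\bar u_j(v)|\le\Delta,\qquad|\beta_j(b)-\gamma V_j(b)^2|\le8\gamma\Delta+2^{-L}\le\Delta.$$

Let $f^*$ be the function $f$ of the biased game for the matrices $(Q_j)_{j\in P}$. For $v\in\mathcal L$, apply (3) with $J=H\cup P$ and $\pi=(x_H,v)$. Add $\gamma$ times (6), at $b=v_j$, for each $j\in P$. This yields

$$f^*(v)\ge(\gamma\rho^2/2-4\Delta)\lambda(v)-(1+4n\gamma)\eta\theta\ge2\epsilon\lambda(v)-2\eta\theta.$$

By Lemma 2, some $v\in\mathcal L$ has $f^*(v)\le\epsilon\lambda(v)$. For this $v$,

$$\lambda(v)\le2\eta\theta/\epsilon<\epsilon\theta.$$

Players in $P$ are untied and have no loose pairs, so $\lambda_j(b)\ge\epsilon\theta$ whenever $b\ne z_j$. Hence $v=z_P$. ∎

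### B.3 Few Joint Actions Are Confirmed

**Lemma 4.** *Fix $\Pi$ and $\omega$. Whether $(\Pi,z_P)$ is confirmed depends only on coefficients that involve a player of $P$. Moreover,*

$$\sum_{z_P\in A_P}\Pr_\xi[(\Pi,z_P)\text{ is confirmed}]\le3nm^2.$$

*Proof.* The sample in step 5 is fixed by $\Pi$ and $\omega$. The biases and the shortlist depend only on payoff differences between actions of players in $P$. Coefficients involving no player of $P$ cancel from these differences. This proves the first claim.

Now fix all coefficients except $(\xi_j)_{j\in P}$. The regret vectors of the biased game are determined by

$$\chi=(\xi_j+\beta_j)_{j\in P},$$

through a function that does not depend on $z_P$. We may therefore write the shortlist as $\mathcal L(\chi)$.

For each $z_P$, the map $(\xi_j)_{j\in P}\mapsto\chi$ is injective. Indeed, $\beta_j(z_j)=\gamma$, so $\chi$ determines $\xi_j(z_j)$. For $b\ne z_j$, the bias $\beta_j(b)$ is a nondecreasing function of $\xi_j(b)-\xi_j(z_j)$ alone. Given $\xi_j(z_j)$, the value $\chi_j(b)$ is thus strictly increasing in $\xi_j(b)$.

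The domain of this map has $(2^L\sigma)^{m|P|}$ points. Since $0\le\beta_j\le4\gamma$, its image lies in a grid of $(2^L(\sigma+4\gamma))^{m|P|}$ points, the same for all $z_P$. The sum in the lemma is therefore at most

$$(2^L\sigma)^{-m|P|}\sum_\chi|\mathcal L(\chi)|\le nm^2(1+4\gamma/\sigma)^{nm}\le3nm^2.\qquad∎$$

### B.4 Degeneracy Is Unlikely

**Lemma 5.** *Fix $(\Pi,z_P)$ and all coefficients that involve a player of $P$. The conditional probability of degeneracy is at most*

$$(B^2\rho)^\ell\min\big(1,\ \rho^{Kk/2-2hK-4hk}\big).$$

*Proof.* A coefficient falls in a given interval of length $s\ge2^{-L}$ with probability at most $2s/\sigma$.

Condition first on all pairwise coefficients. Player $i$'s payoff differences then depend only on $\xi_i$. The $\ell$ events in (D1) are therefore independent, and each has probability at most $16m^2\rho/\sigma\le B^2\rho$. It remains to show that (D2) depends only on pairwise coefficients, and to bound its probability.

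*The shared payoff does not cancel.* Consider one constraint (5). Abbreviate its vectors to $\psi,q$ for player $i$ and $\psi',q'$ for player $j$. All four have coordinate sum zero. So the only random contribution to $\Gamma$ is

$$\langle N,\xi_{ij}\rangle,\qquad N=q\otimes\psi'+\psi\otimes q'.$$

Since $Q_i$ is a rate matrix,

$$\langle q,\psi\rangle\le-\lambda_i(b_i)-\lambda_i(z_i)\le-\|q\|_\infty,$$

and likewise for player $j$. Consequently,

$$\langle N,\psi\otimes\psi'\rangle=2\langle q,\psi\rangle+2\langle q',\psi'\rangle\le-2\max(\|q\|_\infty,\|q'\|_\infty).$$

The matrix $\psi\otimes\psi'$ has four nonzero entries, each $\pm1$. Some entry of $N$ therefore has modulus at least $\frac12\max(\|q\|_\infty,\|q'\|_\infty)$.

We can choose this entry so that its random coefficient occurs in no other constraint. In the CE case, each pair of players has at most one constraint. In the CCE case, $q$ and $q'$ are multiples of $\psi$ and $\psi'$, so $N$ is a multiple of $\psi\otimes\psi'$. We then choose $\xi_{ij}(b_i,b)$, which no constraint for another action of $j$ involves.

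*Discretizing the rates.* Fix $H'$ and the actions $b_i$, in one of at most $B^{K/2}$ ways. The constraints use at most $K/2+k$ vectors $q_{j,b}$. Each lies in a fixed subspace of dimension $h$. This is the span of $\psi_{j,b}$ in the CCE case, and the space of sum-zero vectors in the CE case. The whole tuple thus lies in a space of dimension $D\le h(K/2+k)$, and it has at most $nm^2$ coordinates.

Classify tuples by the signs of the linear forms $X-s\epsilon Y$, where $X,Y$ range over coordinates and $s$ over integers with $|s|\le1/\epsilon$. We use the standard bound that $M$ linear forms on $\mathbb R^D$ have at most $\sum_{i\le D}2^i\binom Mi\le(2M+1)^D$ sign vectors. There are therefore at most $(B^4/\epsilon)^D$ classes. In each class containing a tuple that comes from rate matrices of the type in use, with all $q_{i,b_i}\ne0$, fix one such tuple as a representative. These choices do not depend on $\xi$.

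For each constraint, the class determines a coordinate of $(q,q')$ of largest modulus. It also determines the ratios of the other coordinates to this one, up to $\epsilon$. Moving within a class therefore changes $|\Gamma|/\max(\|q\|_\infty,\|q'\|_\infty)$ by at most $2m\epsilon$. If a tuple satisfies (5), its representative satisfies (5) with $2B^2\epsilon$ in place of $B^2\epsilon$.

*Counting.* Fix a representative, and condition on all coefficients except the one chosen for each constraint. Each constraint confines its own coefficient to an interval of length at most $8B^2\epsilon$. These events are independent, and each has probability at most $16B^2\epsilon/\sigma\le\rho^2$. There are at least $Kk/4$ of them. Since $B^5/\epsilon\le\rho^{-4}$,

$$\Pr[\text{(D2)}]\le B^{K/2}(B^4/\epsilon)^{h(K/2+k)}\rho^{Kk/2}\le\rho^{Kk/2-2hK-4hk}.\qquad∎$$

### B.5 Completing the Proof

Let $\mathcal E$ be the event, over $\xi$ and $\omega$, that some $(\Pi,z_P)$ is both degenerate and confirmed. By (4) and Lemmas 4 and 5,

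$$\Pr[\mathcal E]\le3nm^2\sum_{\ell\ge K}\sum_{k\ge0}\rho^{\ell/2-4hk}\min\big(1,\ \rho^{Kk/2-2hK-4hk}\big).$$

If $k\le8h$, then $\ell/4\ge40h^2\ge5hk$. If $k>8h$, then $Kk/2-2hK-4hk\ge Kk/4-4hk\ge36hk$. In either case the summand is at most $\rho^{\ell/4+k}$. Hence

$$\Pr[\mathcal E]\le12nm^2\rho^{40}\le\delta/4.$$

By Markov's inequality, with probability at least $1-\delta$ the perturbation satisfies $\Pr_\omega[\mathcal E\mid\xi]\le1/4$. Fix such a perturbation. By Lemma 3, an attempt can fail only if it is inaccurate or $\mathcal E$ occurs. It therefore succeeds with probability at least $1/2$ for every $y$, including any $y$ chosen with full knowledge of the game. Each call from Algorithm 1 takes at most two attempts in expectation.

The stationary policies are computed by linear programming, and $\mu$ is an explicit mixture of at most $n$ product distributions. An attempt makes $m^K\mathrm{poly}(B)$ probes and one call to Lemma 2. Its expected time is $m^K\mathrm{poly}(B,L)$. By Lemma 1, polynomially many calls yield an exact equilibrium supported on at most $d+1\le nm^2$ joint actions. Since $K=160$ for CCEs and $K=160(m-1)^2$ for CEs, both parts of Theorem 1 follow. ∎
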